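# Limits of early-stopped aggregation: Lower bounds for wrappers in Gaussian denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped aggregation (ESA) fits a ladder of models until an energy criterion increases. Ohn, Fan, Jun and Lin ask whether it can be given the guarantees of full aggregation. We exhibit Gaussian denoising problems in which no *wrapper* achieves this unless it fits large models even on pure noise. A wrapper sees the data only through its norm and through finite-precision fits. Its ladder, priors, variational families and stopping rule are arbitrary, and every fit is solved to global optimality. Its budget $B$ is the total description length of the fits it uses on pure noise.

For $d\times d\times d$ tensors of Tucker rank $2\le r\le\sqrt d$, full aggregation has squared error $O(dr)$, while ESA has worst-case error of order $dr^2$. Every wrapper with $4\le B\le cd^{3/2}$ has worst-case error at least of order $\min\{d^2r^2/B,\,d^{3/2}\}$, and this is sharp when $7d\le B\lesssim d$. For CP rank, ESA loses a factor of at least $r^{3/\omega-1-o(1)}$, where $\omega$ is the exponent of matrix multiplication. For sparse rank-one matrices, we determine the optimal error up to constants over the range of budgets from the smallest model to the true one.

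**MSC2020:** Primary 62C20; secondary 62L15, 15A69.

**Keywords:** Early stopping; Lower bounds; Model aggregation; Tensor rank; Variational Bayes.

## 1. Introduction

### 1.1. Motivation and background

Aggregation over nested models adapts to unknown complexity, but it fits every model. Ohn et al. (2026) propose to climb the ladder only until an energy increases, and to aggregate the models visited. The energy is either a variational free energy or a penalized empirical risk. They show that ESA competes with the best model up to the first place where the risk stops falling by a large constant factor, and that it does not continue far past the good models. They leave open a general guarantee matching full aggregation. They also stress that ESA can be built as a wrapper around existing fitting routines.

A rule that stops at the first increase can be misled by a local minimum, but many repairs are available. One can wait for several increases, monitor the residual norm, refit the residuals, or redesign the ladder. We ask whether any such repair can work in general.

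The closest lower bounds are those of Blanchard et al. (2018), for stopping rules that see the residual norm and read a Gaussian sequence in a fixed order. Their argument hides the signal beyond the stopping point. It does not apply to a procedure that may choose where to look. Nor does it apply to rank ladders, where each fit searches over all directions. For matrix rank there is in fact no obstruction. The successive gains are the ordered squared singular values, so with a linear penalty the first local minimum is global.

Other related work concerns different resources. Agarwal et al. (2012) select models under a given time budget. Simchowitz et al. (2017) bound the number of matrix-vector products needed for principal component analysis. Dudeja and Hsu (2021) study tensor problems under statistical queries, whose answers are perturbed adversarially. Ding et al. (2019) give low-degree evidence for a trade-off between time and signal strength in sparse PCA. In our model, by contrast, one query may solve an exponentially large search problem on the actual sample, without error.

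### 1.2. Our contributions

Throughout, the noise is Gaussian with known variance and the loss is squared error.

**A lower bound for all wrappers.** Given the norm of the data, all three energies of Ohn et al. (2026) are affine in the data. The samples that produce a given sequence of fits therefore form a convex set. From this we derive a lower bound for every finite-precision wrapper, which requires only an exponential moment bound for a prior (Theorem 3.1). It uses no complexity-theoretic hypothesis.

**Results for three ladders.**

1. *Tucker rank.* On a ladder of length $M\le\sqrt d$, the worst-case error of ESA at rank $r\ge2$ is of order $dr^2$, against $O(dr)$ for full aggregation. For $r\le d^{1/4}$, no wrapper with budget $O(d)$ improves on ESA by more than a constant. A wrapper that matches full aggregation at every rank needs a budget of order $dM$, the dimension of the largest model, once $M$ exceeds a constant.

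2. *CP rank.* The same bounds hold with $r^2$ replaced by an extremal ratio of tensor norms, and fast matrix multiplication makes this ratio superlinear. In particular, a guarantee $O(dr^a)$ for ESA with $a<3/2$ would prove $\omega>2$.

3. *Sparsity.* For rank-one $d\times d$ matrices with $s$-sparse factors, $s\le d^{1/3}$, the best error with budget $B$ is of order $s^2(\log d)^2/B$ throughout $5\log d\le B\le5s\log d$.

These results are consistent with the theorems of Ohn et al. (2026), whose benchmark is local. They show that no wrapper can in general combine the global benchmark with early termination.

### 1.3. Organization

Section 2 defines wrappers, and Section 3 gives the general lower bound. Sections 4 and 5 treat tensors and sparse matrices. Section 6 lists open questions. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. The spectral norm of a third-order tensor is
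$$\|T\|_\sigma:=\max\{\langle T,u\otimes v\otimes w\rangle:\|u\|=\|v\|=\|w\|=1\}.$$
Total variation distance is denoted by $\mathrm{TV}$. A *cell* is an intersection of finitely many open or closed half-spaces. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

### 2.2. Setup

We observe $Y=\theta+Z\in\mathbb R^N$ with $Z\sim\mathsf N(0,I_N)$, and denote its law by $\mathsf P_\theta$. The worst-case error of an estimator on a set $\Theta$ is
$$\mathcal R(\hat\theta,\Theta):=\inf\Big\{t:\ \mathsf P_\theta(\|\hat\theta-\theta\|^2\le t)\ge 2/3\text{ for all }\theta\in\Theta\Big\}.$$

**Definition 1.** A *fit* is specified by affine functions $a_1,\dots,a_J$ on $\mathbb R^N$, with $J\ge2$. Its answer is the smallest index minimizing $a_j(Y)$. Its *size* is $\log J$.

**Definition 2.** A *wrapper* is a measurable procedure that is given $\|Y\|$ and an independent random seed. It requests fits one at a time, choosing each from what it has seen so far, and then outputs an estimate. Its *cost* is the sum of the sizes of its fits. It is *$B$-early* if $\mathsf P_0(\text{cost}\le B)\ge0.9$.

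The budget constrains the wrapper only when the data are pure noise. We study
$$\mathcal R_B(\Theta):=\inf\{\mathcal R(\hat\theta,\Theta):\hat\theta\text{ is a }B\text{-early wrapper}\},$$
where the wrapper may depend on $\Theta$.

### 2.3. Related statistical methodologies

#### 2.3.1. Penalized, variational and empirical Bayes fits

For a distribution $Q$ with mean $\bar\vartheta_Q$ and a prior $\Pi_\psi$, the variational free energy is
$$\lambda\int\|Y-\vartheta\|^2\,\mathrm dQ(\vartheta)+\mathrm{KL}(Q,\Pi_\psi)=\lambda\|Y\|^2-2\lambda\langle Y,\bar\vartheta_Q\rangle+c(Q,\psi),$$
where $c(Q,\psi)$ does not involve $Y$. Minimizing it over finitely many pairs $(Q,\psi)$ is therefore a fit. So is penalized least squares over finitely many candidates. If $p$ parameters are optimized and each is stored with $b$ bits, the size is at most $pb$.

The minimized energy can also be read off. The point $g$ of a finite grid nearest to an affine function $a(Y)$ minimizes $g^2-2g\,a(Y)$, so rounding is a fit.

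#### 2.3.2. ESA and its variants

All three versions of ESA, run in finite precision, are thus wrappers. They remain wrappers if we add patience or residual tests, skip models, search a multidimensional grid, or fit new models to earlier residuals. Sample splitting into $Y+Z'$ and $Y-Z'$ is covered by putting the Gaussian vector $Z'$ in the seed. A draw from the aggregated variational posterior is a randomized estimate, so the lower bounds also apply to posterior contraction.

**Remark 1 (Scope).** Cost measures the description length of all optimized parameters, including any that are profiled out. It does not measure running time. An algorithm that computes other nonlinear statistics of $Y$, such as an exact marginal likelihood, is covered only if those statistics are obtained through fits and charged accordingly.

## 3. A general lower bound for wrappers

### 3.1. Assumption

**Assumption 1.** The prior $\pi$ on $\mathbb R^N$ satisfies
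$$\int e^{\langle x,\theta\rangle}\,\mathrm d\pi(\theta)\le1.05\qquad\text{whenever }\|x\|^2\le4B.$$

This says that a signal drawn from $\pi$ is rarely aligned with any one fixed direction. It makes no reference to a ladder or a fitting method.

### 3.2. Convex cells and the residual norm

The first proposition shows that such a signal is almost invisible to every partition into few cells. Write $\mathsf P_\pi:=\int\mathsf P_\theta\,\mathrm d\pi(\theta)$.

**Proposition 1.** *Under Assumption 1, for every partition of $\mathbb R^N$ into at most $e^B$ cells, the laws of the cell containing $Y$ under $\mathsf P_0$ and $\mathsf P_\pi$ are within $0.05+1.05e^{-B}$ in total variation.*

Convexity of the leaves is a classical tool for linear decision trees (Dobkin and Lipton, 1978). We combine it with log-concavity to bound the likelihood ratio of each leaf through its barycenter.

This is not yet enough, because the wrapper also sees $\|Y\|$, whose level sets are not convex. Interrupt the wrapper just before its cost would exceed $B$. Its *record* consists of the norm it was told, the seed, and the answers received. Let $\mathsf Q_\theta$ be the law of the record under $\mathsf P_\theta$. Let $\mathsf Q'_\theta$ be its law when the wrapper is told an independent $\chi_{N-1}$ variable in place of $\|Y\|$.

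**Proposition 2.** *If $N\ge3$ and $1\le B\le\sqrt N$, then for every wrapper and every $\theta$,*
$$\mathrm{TV}(\mathsf Q_\theta,\mathsf Q'_\theta)\le C\,\frac{B+\|\theta\|^2}{\sqrt N}.$$

The same scale $\sqrt N$ governs the logarithm of the number of facets needed to approximate a ball in Gaussian measure (De et al., 2024). Proposition 2 counts cells instead of facets, and it allows the partition to depend on the exact norm.

### 3.3. The lower bound

**Theorem 3.1 (Price of stopping early).** *There is an absolute constant $c_1\in(0,1/100]$ with the following property. Let $0\in\Theta$, $4\le B\le c_1\sqrt N$ and $0<D\le c_1\sqrt N$. If some prior on $\{\theta\in\Theta:\|\theta\|^2=D\}$ satisfies Assumption 1, then*
$$\mathcal R_B(\Theta)\ge D/4.$$

## 4. Early stopping along tensor rank

### 4.1. The two ladders

Let $\mathbb R^N=\mathbb R^{d\times d\times d}$ with $d$ sufficiently large, and let $1\le M\le\sqrt d$. We consider two choices of $\Theta_k$:

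- *Tucker:* the tensors lying in $V_1\otimes V_2\otimes V_3$ for some subspaces $V_i$ of dimension at most $k$.
- *CP:* the closure of the set of sums of $k$ rank-one tensors.

In both cases $\Theta_0=\{0\}$ and $\Theta_1$ is the set of tensors of rank at most one. Each $\Theta_k$ is a closed symmetric cone, invariant under orthogonal maps of the three modes, and $\Theta_k+\Theta_l\subset\Theta_{k+l}$.

Let $\hat\theta_k$ be a least squares estimator over $\Theta_k$. We use the frequentist ESA of Ohn et al. (2026), with learning rate $1/4$ and penalty $h$ per unit of rank:
$$\mathrm{mPER}(k):=\tfrac14\big(\|Y-\hat\theta_k\|^2+hk\big),\qquad \hat m:=\inf\{k\ge1:\mathrm{mPER}(k-1)<\mathrm{mPER}(k)\}\wedge M.$$
The estimator $\hat\theta^{\rm ESA}$ averages $\hat\theta_0,\dots,\hat\theta_{\hat m}$ with weights proportional to $e^{-\mathrm{mPER}(k)}$. The full aggregate $\hat\theta^{\rm FA}$ uses $M$ in place of $\hat m$.

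The cost of early stopping is governed by
$$\rho(r):=\max\{\|T\|^2/\|T\|_\sigma^2:\ T\in\Theta_r\setminus\{0\}\}.$$
For matrices the analogous quantity equals $r$.

**Proposition 3.** *Let $1\le r\le d$. For both ladders, $r\le\rho(r)\le r^2$. For the Tucker ladder, $\rho(r)\asymp r^2$. For the CP ladder and every $\varepsilon>0$, there is $c_\varepsilon>0$ such that $\rho(r)\ge c_\varepsilon r^{3/\omega-\varepsilon}$.*

These are known facts about tensor norms, and we include a short proof. See Li et al. (2018) for the Tucker case. The CP case rests on the norms of the matrix multiplication tensor, an example due to Derksen (2016); see also Lim and Comon (2014).

### 4.2. The rate of ESA

The next theorem concerns ESA itself, in exact arithmetic.

**Theorem 4.1 (Worst-case rate of ESA).** *There is an absolute constant $C_0$ such that the following holds for both ladders whenever $h\ge5C_0d$. Each bound holds with probability at least $1-e^{-d}$.*

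*(i) If $0\le r\le M$ and $\theta\in\Theta_r$, then $\hat m\le3r+1$ and $\|\hat\theta^{\rm FA}-\theta\|^2\le3hr+8$.*

*(ii) If $1\le r\le M$ and $\theta\in\Theta_r$, then $\|\hat\theta^{\rm ESA}-\theta\|^2\le15h\rho(2r)$.*

*(iii) If $1\le r\le M$, there is $\theta\in\Theta_r$ for which $\|\hat\theta^{\rm ESA}-\theta\|^2\ge\frac h4(\sqrt{\rho(r)}-1)^2$.*

From now on we take $h\asymp d$. On the Tucker ladder, $\mathcal R(\hat\theta^{\rm ESA},\Theta_r)\asymp dr^2$ for $2\le r\le M$, while full aggregation attains $O(dr)$.

### 4.3. Lower bounds for every wrapper

**Theorem 4.2 (Optimal early stopping for tensors).** *For both ladders, if $1\le r\le M$ and $4\le B\le c_1d^{3/2}$, then*
$$\mathcal R_B(\Theta_r)\ge\frac14\min\Big\{\frac{d^2\rho(r)}{72B},\ c_1d^{3/2}\Big\}.$$
*If $B\ge7d$, then $\mathcal R_B(\Theta_r)\lesssim\min\{d\rho(r),\,d^{3/2}\}$.*

The two bounds agree when $7d\le B\lesssim d$, which is the order of the dimension of the rank-one model. On the Tucker ladder with $r\le d^{1/4}$, the optimal rate at this budget is therefore the rate of ESA.

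**Remark 2 (Patience).** Suppose that parameters are stored with $O(\log d)$ bits, and that on pure noise the ranks fitted sum to at most $t$ with probability $0.9$. Then we may take $B\asymp td\log d$. As long as $B\le c_1d^{3/2}$ and $\rho(r)\le\sqrt d$, the worst-case error is at least of order $d\rho(r)/(t\log d)$. So in this range a fixed or polylogarithmic patience gains at most a polylogarithmic factor over $d\rho(r)$.

**Corollary 4.3 (Cost of matching full aggregation).** *Consider the Tucker ladder with $A\ge1$ and $CA\le M\le\sqrt d$. If a $B$-early wrapper satisfies $\mathcal R(\hat\theta,\Theta_r)\le Adr$ for every $1\le r\le M$, then*
$$B\ge c\,dM/A^2.$$

*Proof.* Put $B':=B\vee4$. If $B'\le c_1d^{3/2}$, then Theorem 4.2 and Proposition 3 give
$$Adr\ge c_2\min\{d^2r^2/B',\,d^{3/2}\}$$
for some absolute $c_2\le1$. Take $r=\lfloor c_2M/(2A)\rfloor\ge1$. Then $Adr<c_2d^{3/2}$, so $B'\ge c_2dr/A\ge c_2^2dM/(4A^2)$. If instead $B'>c_1d^{3/2}$, then $B'>c_1dM$. Since $d\ge M^2$, both lower bounds exceed $4$ when $C$ is large, and hence $B=B'$. ∎

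The largest model has at most $3dM+M^3\le4dM$ parameters. A wrapper with the guarantee of full aggregation must therefore pay for a constant fraction of that model when there is no signal at all.

**Corollary 4.4 (CP rank and matrix multiplication).** *On the CP ladder, for $2\le r\le M$ and every $\varepsilon>0$,*
$$\mathcal R(\hat\theta^{\rm ESA},\Theta_r)\ge c_\varepsilon\, d\,r^{3/\omega-\varepsilon}.$$
*Consequently, an upper bound $Cdr^a$ valid for all large $d$ and all $r\le M\le\sqrt d$ implies $\omega\ge3/a$.*

*Proof.* Combine Theorem 4.1(iii) with Proposition 3, noting that $\rho(r)\ge2$. ∎

The bound $\omega<2.372$ (Vassilevska Williams et al., 2024) gives an error of order at least $dr^{1.26}$. The bound $\omega\le9/4$ in a recent preprint (OpenAI, 2026) raises this to $dr^{4/3-\varepsilon}$.

## 5. Early stopping along sparsity

For sparse matrices, Theorem 3.1 is sharp at all intermediate budgets. Let $\mathbb R^N=\mathbb R^{d\times d}$, and let $\mathcal S_s$ be the set of matrices $uv^\top$ in which $u$ and $v$ each have at most $s$ nonzero entries.

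**Theorem 5.1 (Optimal trade-off).** *For sufficiently large $d$, $1\le s\le d^{1/3}$ and $5\log d\le B\le5s\log d$,*
$$\mathcal R_B(\mathcal S_s)\asymp\frac{s^2(\log d)^2}{B}.$$

The optimal error falls from $s^2\log d$ to the least squares rate $s\log d$. It reaches that rate only when the budget is comparable to the complexity of the true model. The upper bound searches over small supports, as in Ding et al. (2019), who give low-degree evidence that such a search is optimal in running time. Our lower bound concerns wrappers instead, and is unconditional.

## 6. Conclusion and future work

In Gaussian denoising, the affine form of the energy limits what any finite-precision wrapper can learn from small fits. For Tucker rank and for sparse rank-one matrices, the rate of the true model cannot be guaranteed without paying for a comparable model on pure noise.

Three questions remain. For the Tucker ladder, we do not know the exact error at budgets between $d$ and $dr$. For the CP ladder, the growth exponent of $\rho$ lies between $3/\omega$ and $2$, and we have not determined it. Finally, it would be useful to extend Theorem 3.1 to other exponential families, whose energies are affine in the sufficient statistic.

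---

## Appendix A. Proofs for Section 3

### A.1. Lemmas

**Lemma A.1.** *Fix the seed and the number told to the wrapper as the norm. The answers received by the interrupted wrapper partition $\mathbb R^N$ into at most $e^B$ cells.*

*Proof.* A fit returns $j$ exactly when $a_j(y)<a_i(y)$ for all $i<j$ and $a_j(y)\le a_i(y)$ for all $i>j$. Hence each leaf of the decision tree is a cell. The tree is finite, since every fit costs at least $\log2$. Give weight $\prod_iJ_i^{-1}$ to a leaf reached through lists of lengths $J_1,J_2,\dots$. The weights sum to one, and each is at least $e^{-B}$. ∎

**Lemma A.2.** *Let $K$ be a convex Borel set with $\mathsf P_0(K)>0$, and let $x:=\mathbb E_0[Y\mid Y\in K]$. Then*
$$\mathsf P_\theta(K)\le\mathsf P_0(K)\,e^{\langle x,\theta\rangle}\quad\text{for all }\theta,\qquad\|x\|^2\le2\log\frac1{\mathsf P_0(K)}.$$

*Proof.* Marginals of log-concave functions are log-concave (Prékopa, 1973). Applied to $(\theta,y)\mapsto\mathbf 1_K(y)e^{-\|y-\theta\|^2/2}$, this shows that $\theta\mapsto\log\mathsf P_\theta(K)$ is concave. Its gradient at zero is $x$, which gives the first bound. The second follows from Jensen's inequality:
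$$\mathsf P_0(K)e^{\|x\|^2}\le\mathbb E_0e^{\langle x,Y\rangle}=e^{\|x\|^2/2}.\qquad∎$$

**Lemma A.3.** *Let $n\ge2$, let $U$ be uniform on the unit sphere of $\mathbb R^n$, and let $K\subset\mathbb R^n$ be a cell. Put $\mu_K(R):=\mathbb P(RU\in K)$. For $0<R<R'$,*
$$\mu_K(R')\le\big(\mu_K(R)\vee e^{-n/4}\big)^{(R/R')^4}.$$

*Proof.* Hyperplanes meet spheres in null sets. So we may assume that $K$ is closed, and $\mu:=\mu_K$ is continuous. Put $\Lambda:=\log(1/\mu)$. We must show that $R^4(\Lambda(R)\wedge n/4)$ is nondecreasing. By continuity, it suffices to show that $R^4\Lambda(R)$ is nondecreasing on every interval where $\Lambda<n/4$. We work on such an interval.

Let
$$V(R):=\int_0^Rnt^{n-1}\mu(t)\,\mathrm dt.$$
This is the volume of $K\cap\{\|y\|\le R\}$ divided by that of the unit ball, and it is positive on our interval. By the Brunn–Minkowski inequality and convexity of $K$, the function $f:=V^{1/n}$ is concave there. Differentiating $f^n=V$ gives
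$$\Lambda=-\log f'-(n-1)\log(f/R).\tag{A.1}$$
The first term on the right is nondecreasing. We bound the derivative of the second.

Let $u:=\mathbb E[U\mid RU\in K]$. Comparison of even moments with those of a Gaussian gives $\mathbb Ee^{\langle a,U\rangle}\le e^{\|a\|^2/(2n)}$. Taking $a=nu$ and applying Jensen's inequality yields
$$\|u\|^2\le2\Lambda/n<1/2.$$
The point $Ru$ lies in $K$. The segments joining it to $K\cap\{\|y\|=R\}$ lie in $K\cap\{\|y\|\le R\}$. They fill a cone of volume
$$\frac1n\int_{K\cap\{\|y\|=R\}}\langle y-Ru,\,y/R\rangle\,\mathrm dS(y).$$
Hence $V\ge R^n\mu\,(1-\|u\|^2)$, and
$$\frac{Rf'}{f}=\frac{R^n\mu}{V}\le\frac1{1-\|u\|^2}\le1+\frac{4\Lambda}n.$$
Thus the derivative of $(n-1)\log(f/R)$ is at most $4\Lambda/R$. By (A.1), the lower Dini derivative of $\Lambda$ is at least $-4\Lambda/R$. It follows that $R^4\Lambda(R)$ is nondecreasing. ∎

### A.2. Proof of Proposition 1

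Lemma A.2 and Assumption 1 give $\mathsf P_\pi(K)\le1.05\,\mathsf P_0(K)$ for every convex Borel set with $\mathsf P_0(K)\ge e^{-2B}$.

Now let $K$ be a nonempty cell of smaller probability. Its closed $t$-neighborhoods are convex. Their $\mathsf P_0$-probabilities increase continuously from $\mathsf P_0(K)$ to one, because convex sets have null boundaries. One neighborhood therefore has probability exactly $e^{-2B}$, and so $\mathsf P_\pi(K)\le1.05e^{-2B}$.

In both cases,
$$(\mathsf P_\pi(K)-\mathsf P_0(K))_+\le0.05\,\mathsf P_0(K)+1.05e^{-2B}.$$
Summing over at most $e^B$ cells proves the claim. ∎

### A.3. Proof of Proposition 2

Put $n:=N-1$, and consider a partition of $\mathbb R^n$ into at most $e^B$ cells. For $R<R'$, set $t:=(R/R')^4$ and $p_K:=\mu_K(R)\vee e^{-n/4}$. By Lemma A.3 and Hölder's inequality, the total variation distance between the cells of $RU$ and $R'U$ is at most
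$$\sum_K\big(p_K^t-\mu_K(R)\big)\le e^{B(1-t)}\big(1+e^{B-n/4}\big)-1.$$
This distance is also at most one, and $1-t\le4\log(R'/R)$. Hence, for either order of $R$ and $R'$, it is at most
$$8B\,|\log(R'/R)|+3e^{B-n/4}.\tag{A.2}$$

Choose a unit vector $v$ with $\theta=\|\theta\|v$, and write
$$Y=(\|\theta\|+z)v+RU.$$
Here $z\sim\mathsf N(0,1)$, $R\sim\chi_n$, and $U$ is uniform on the unit sphere of $v^\perp$, all independent. The wrapper is told the number $\nu$ with $\nu^2=(\|\theta\|+z)^2+R^2$. We pass from $\mathsf Q_\theta$ to $\mathsf Q'_\theta$ in two steps.

First, keep $\nu$ but answer the fits using $\tilde Y:=(\|\theta\|+z)v+R'U$, where $R'$ is an independent copy of $R$. Condition on $z,R,R'$ and the seed. The partition in Lemma A.1 is then fixed, and its trace on the hyperplane $(\|\theta\|+z)v+v^\perp$ is a partition into cells. So (A.2) applies. Since $\operatorname{Var}(\log R)\lesssim1/n$ and $B\le\sqrt N$, this step changes the law of the record by at most $CB/\sqrt N$.

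Second, replace $\nu$ by $R$. Conditionally on $\tilde Y$ and the seed, this removes a shift of $(\|\theta\|+z)^2$ from the $\chi^2_n$ variable $R^2$. The $\chi_n^2$ density is unimodal and bounded by $C/\sqrt n$. A shift by $a$ therefore changes its law by at most $Ca/\sqrt n$. On average, the change is at most $C(\|\theta\|^2+1)/\sqrt n$.

Now $\tilde Y\sim\mathsf P_\theta$ is independent of $R$, so the resulting law is $\mathsf Q'_\theta$. ∎

### A.4. Proof of Theorem 3.1

Fix a $B$-early wrapper, and let $\mathsf Q_\pi,\mathsf Q'_\pi$ denote the mixtures over the prior. When the reported norm is independent of $Y$, we may condition on it and on the seed. Lemma A.1 and Proposition 1 then give
$$\mathrm{TV}(\mathsf Q'_0,\mathsf Q'_\pi)\le0.05+1.05e^{-4}<0.07.$$
By Proposition 2, $\mathrm{TV}(\mathsf Q_0,\mathsf Q_\pi)\le0.1$ if $c_1$ is small enough.

If $\mathsf P_0(\|\hat\theta\|^2\ge D/4)\ge0.4$, the parameter $0$ already proves the bound. Otherwise, let $E$ be the event that the cost is at most $B$ and $\|\hat\theta\|<\sqrt D/2$. This event is determined by the record, and $\mathsf P_0(E)>0.5$. Hence $\mathsf P_\pi(E)>0.4$, so $\mathsf P_\theta(E)>0.4$ for some $\theta\in\Theta$ with $\|\theta\|^2=D$. On $E$, the squared error at this $\theta$ exceeds $D/4$. ∎

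## Appendix B. Proofs for Section 4

### B.1. Lemmas

For independent standard Gaussian vectors $g,g'$ and a matrix $H$ with singular values $s_i<1$, we use the identity
$$\mathbb E\exp(g^\top Hg')=\prod_i(1-s_i^2)^{-1/2}.\tag{B.1}$$
We also use that the unit ball and the unit sphere of a $p$-dimensional normed space have $\epsilon$-nets of size at most $(1+2/\epsilon)^p$.

**Lemma B.1.** *Let $O_1,O_2,O_3$ be independent Haar orthogonal $d\times d$ matrices. If*
$$\|T\|_\sigma^2\le\frac{d^2}{72B}\quad\text{and}\quad B\|T\|^2\le10^{-4}d^3,$$
*then the law of $(O_1\otimes O_2\otimes O_3)T$ satisfies Assumption 1.*

*Proof.* We compare Haar and Gaussian matrices, following Marcus and Pisier (1981). A standard Gaussian $d\times d$ matrix has polar decomposition $G=OW^{1/2}$, where $O$ is Haar and independent of $W=G^\top G$. By symmetry, $\mathbb EW^{1/2}=\kappa I$ for some $\kappa>0$. A uniformly chosen eigenvalue of $W$ has mean $d$ and second moment $d(2d+1)$. Hölder's inequality therefore gives
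$$\kappa^2\ge\frac{d^3}{d(2d+1)}\ge\frac d3.$$
Since $O=\mathbb E[G/\kappa\mid O]$, Jensen's inequality gives
$$\mathbb E\varphi(O)\le\mathbb E\varphi(G/\kappa)\quad\text{for every convex }\varphi.\tag{B.2}$$

Fix $x$ with $\|x\|^2\le4B$, and define the trilinear form
$$F(X_1,X_2,X_3):=\langle x,(X_1\otimes X_2\otimes X_3)T\rangle.$$
The squares of its coefficients sum to $\|x\|^2\|T\|^2$. Let $H(X_3)$ be the $d^2\times d^2$ matrix of the bilinear form $F(\cdot,\cdot,X_3)$. If $a_i$ and $b_j$ are the rows of $X_1$ and $X_2$, then
$$\|(X_1\otimes X_2\otimes O_3)T\|^2=\sum_{i,j}\|T(a_i,b_j,\cdot)\|^2\le\|T\|_\sigma^2\|X_1\|^2\|X_2\|^2.$$
Hence $\|H(O_3)\|_{\rm op}^2/\kappa^4\le36B\|T\|_\sigma^2/d^2\le1/2$.

Apply (B.2) to $O_1$ and then to $O_2$. By (B.1) and the inequality $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$,
$$\mathbb E\big[e^{F(O_1,O_2,O_3)}\mid O_3\big]\le\exp\big(\|H(O_3)\|^2/\kappa^4\big).$$
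The right side is a convex function of the matrix $O_3$. A third application of (B.2) gives
$$\mathbb Ee^{F(O_1,O_2,O_3)}\le\mathbb E\exp\big(\|H(G)\|^2/\kappa^6\big).$$
The exponent is a positive semidefinite quadratic form in the entries of $G$, with trace
$$\tau=\|x\|^2\|T\|^2/\kappa^6\le108B\|T\|^2/d^3\le0.011.$$
The last expectation is therefore at most $(1-2\tau)^{-1/2}\le1.05$. ∎

**Lemma B.2.** *Let $C_0:=176$. With probability at least $1-e^{-d}$, for both ladders,*
$$\langle Z,S\rangle^2\le C_0dk\|S\|^2\qquad\text{for all }k\le2M\text{ and }S\in\Theta_k.$$

*Proof.* This is a standard covering argument; compare Rauhut et al. (2017). The CP model is contained in the Tucker model. A unit tensor in the latter has the form $(X_1\otimes X_2\otimes X_3)S_0$, where $X_i\in\mathbb R^{d\times k}$, $\|X_i\|_{\rm op}\le1$ and $\|S_0\|\le1$.

Its inner product with $Z$ is linear in each of these four arguments. So the supremum is at most twice the maximum over $1/8$-nets of the four unit balls. Since $3dk+k^3\le7dk$, the product net has at most $17^{7dk}\le e^{20dk}$ points. Each point gives a centered Gaussian of variance at most one. The maximum therefore exceeds $\sqrt{44dk}$ with probability at most $e^{-2dk}$. Summing over $k\ge1$ finishes the proof. ∎

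**Lemma B.3.** *Let $\Theta\subset\mathbb R^N$ be a closed cone, with $N\ge16$ and $B\ge4$. Suppose that, with probability at least $0.9$, we have $\langle Z,\Delta\rangle\le W\|\Delta\|$ for all $\Delta\in\Theta-\Theta$. Then:*

*(i) $\mathcal R_B(\Theta)\le20\sqrt N\vee(4W^2+2)$.*

*(ii) Suppose also that $\mathcal U$ is a set of at most $e^B-1$ unit vectors with $\max_{u\in\mathcal U}\langle u,\theta\rangle\ge\epsilon\|\theta\|$ for all $\theta\in\Theta$. Then $\mathcal R_B(\Theta)\le(9B/\epsilon^2)\vee(4W^2+2)$.*

*Proof.* In both cases the wrapper first runs a test, and outputs zero if the test accepts. If the test rejects, it fits a finite net of $\Theta\cap\{\|\vartheta\|\le\|Y\|\}$. This set contains a least squares solution, so a fine enough net gives $\|Y-\hat\theta\|^2\le\|Y-\theta\|^2+1$. On the assumed event,
$$\|\hat\theta-\theta\|^2\le2W\|\hat\theta-\theta\|+1,$$
and hence $\|\hat\theta-\theta\|^2\le4W^2+2$. It remains to give tests that accept pure noise and reject large signals.

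For (i), accept when $\|Y\|^2\le N+5\sqrt N$. The variable $\|Y\|^2$ has mean $N+\|\theta\|^2$ and variance $2N+4\|\theta\|^2$. By Chebyshev's inequality, the test errs with probability at most $0.1$ both at $\theta=0$ and when $\|\theta\|^2\ge20\sqrt N$.

For (ii), accept when $\max_{u\in\mathcal U}\langle u,Y\rangle\le2\sqrt B$. This is one fit of size at most $B$, whose list consists of the constant $-2\sqrt B$ and the functions $-\langle u,\cdot\rangle$. It rejects pure noise with probability at most $e^{-B}$. If $\|\theta\|\ge3\sqrt B/\epsilon$, it accepts with probability at most $e^{-B/2}$.

Both wrappers are $B$-early, and each exceeds the stated error with probability less than $1/3$. ∎

### B.2. Proof of Proposition 3

The tensor $\sum_{i\le r}e_i\otimes e_i\otimes e_i$ shows that $\rho(r)\ge r$. After rotation, any $T\in\Theta_r$ has at most $r^2$ nonzero fibers $T(e_i,e_j,\cdot)$. Each has norm at most $\|T\|_\sigma$, so $\rho(r)\le r^2$.

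For the Tucker ladder, take an $r\times r\times r$ array of independent random signs. Its squared norm is $r^3$. By Hoeffding's inequality over $1/4$-nets of the three spheres, its spectral norm is at most $C\sqrt r$ with positive probability.

For the CP ladder, consider $T_n(X_1,X_2,X_3):=\operatorname{tr}(X_1X_2X_3)$ on $n\times n$ matrices. It has $\|T_n\|^2=n^3$, and $\|T_n\|_\sigma=1$ by submultiplicativity of the Frobenius norm. Its rank is at least $n^2$. By the characterization of $\omega$ through tensor rank, its rank is at most $C_\eta n^{\omega+\eta}$ for every $\eta>0$. The exponent is the same over $\mathbb R$ and $\mathbb C$, since taking real parts multiplies the rank by at most four.

Take the largest $n$ for which $T_n$ has rank at most $r$. Then $n^2\le r\le d$, so $T_n$ embeds in $\Theta_r$. Moreover $n\ge c_\eta r^{1/(\omega+\eta)}$, and the claim follows from $\rho(r)\ge n^3$. ∎

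### B.3. Proof of Theorem 4.1

We work on the event of Lemma B.2. For $\theta\in\Theta_r$, put
$$L_k:=\|\hat\theta_k-\theta\|^2,\qquad\Gamma(k):=\|Y-\hat\theta_k\|^2-\|Z\|^2+hk.$$
Then $\Gamma(r)\le hr$. Since $\hat\theta_k-\theta\in\Theta_{k+r}$,
$$2|\langle Z,\hat\theta_k-\theta\rangle|\le\tfrac12L_k+2C_0d(k+r)\le\tfrac12L_k+\tfrac25h(k+r).$$
Consequently,
$$\tfrac12L_k+\tfrac35hk-\tfrac25hr\ \le\ \Gamma(k)\ \le\ \tfrac32L_k+\tfrac75hk+\tfrac25hr.\tag{B.3}$$

Fix $m\le M$, and let $w_k\propto e^{-\Gamma(k)/4}$ for $0\le k\le m$. These weights minimize $\sum_kw_k\Gamma(k)-4\,\mathrm{Ent}(w)$, where $\mathrm{Ent}$ is Shannon entropy. Comparison with the geometric distribution gives $\mathrm{Ent}(w)\le\sum_kkw_k+1$. By convexity of the loss and (B.3),
$$\Big\|\sum_{k\le m}w_k\hat\theta_k-\theta\Big\|^2\le2\min_{k\le m}\Gamma(k)+hr+8.\tag{B.4}$$

*Part (i).* Taking $m=M$ in (B.4) bounds the error of the full aggregate. If $r\le k<\hat m$, then $\Gamma(k)\le\Gamma(r)\le hr$, so (B.3) gives $k\le7r/3$. Hence $\hat m\le3r+1$.

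*Part (ii).* If $\hat m\ge r$, the minimum in (B.4) with $m=\hat m$ is at most $hr$. Otherwise $\hat m<M$, and $k:=\hat m-1$ satisfies $\Gamma(k)<\Gamma(k+1)$. Adding the best rank-one approximation of the residual to $\hat\theta_k$ shows that
$$\|Y-\hat\theta_{k+1}\|^2\le\|Y-\hat\theta_k\|^2-\|Y-\hat\theta_k\|_\sigma^2.$$
Thus $\|Y-\hat\theta_k\|_\sigma^2<h$. Since $\|Z\|_\sigma^2\le h/5$, we get $\|\hat\theta_k-\theta\|_\sigma\le2\sqrt h$. As $\hat\theta_k-\theta\in\Theta_{2r}$, it follows that $L_k\le4h\rho(2r)$. By (B.3), $\Gamma(k)\le6h\rho(2r)+2hr$.

In both cases, (B.4) and $\rho(2r)\ge2r$ bound the error by
$$12h\rho(2r)+5hr+8\le15h\rho(2r).$$

*Part (iii).* Let $\theta$ attain $\rho(r)$, scaled so that $\|\theta\|_\sigma^2=h/4$. Then
$$\|\hat\theta_1\|=\|Y\|_\sigma\le\sqrt h\,(1/2+1/\sqrt5)<\sqrt h.$$
Therefore $\Gamma(1)-\Gamma(0)=h-\|Y\|_\sigma^2>0$. So $\hat m=1$, and $\hat\theta_1$ receives weight below $1/2$. This gives $\|\hat\theta^{\rm ESA}\|\le\sqrt h/2$, while $\|\theta\|=\sqrt{h\rho(r)}/2$. The triangle inequality completes the proof. ∎

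### B.4. Proof of Theorem 4.2

Let $T$ attain $\rho(r)$, scaled so that
$$\|T\|^2=D:=\min\{d^2\rho(r)/(72B),\ c_1d^{3/2}\}.$$
Then $\|T\|_\sigma^2\le d^2/(72B)$ and $BD\le c_1^2d^3\le10^{-4}d^3$. All rotations of $T$ lie in $\Theta_r$ and have squared norm $D$. Lemma B.1 and Theorem 3.1, with $N=d^3$, give the lower bound.

For the upper bound, Lemma B.2 allows $W^2=2C_0dr$ in Lemma B.3. Part (i) of that lemma gives $O(d^{3/2})$.

For part (ii), let $\mathcal U$ consist of the products $u\otimes v\otimes w$ of points from a $1/4$-net of the unit sphere. Then $|\mathcal U|\le9^{3d}\le e^{7d}-1$. For every $\theta\in\Theta_r$,
$$\max_{S\in\mathcal U}\langle S,\theta\rangle\ge\frac{\|\theta\|_\sigma}4\ge\frac{\|\theta\|}{4\sqrt{\rho(r)}}.$$
Hence $\mathcal R_B(\Theta_r)\le\mathcal R_{7d}(\Theta_r)\lesssim d\rho(r)$. ∎

## Appendix C. Proof of Theorem 5.1

*Lower bound.* Choose $s$ disjoint groups of $q:=\lfloor d/s\rfloor$ coordinates. Independently in each group, put a random sign at one uniformly chosen coordinate. Let $u$ be the resulting vector, with all other entries zero. Then
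$$\mathbb Ee^{\langle a,u\rangle}\le\prod_{i=1}^d\Big(1+\frac{\cosh a_i-1}q\Big).$$
If $|a_i|\ge\frac12\log q$, the $i$th factor is at most $e^{|a_i|}$. Otherwise it is at most $1+a_i^2/(2\sqrt q)$. In both cases it is at most $e^{2a_i^2/\log q}$. Hence
$$\mathbb Ee^{\langle a,u\rangle}\le e^{\gamma\|a\|^2/2},\qquad\gamma:=4/\log q.$$

Let $v$ be an independent copy of $u$. Put $\theta:=t\,uv^\top$ with $t^2:=1/(50\gamma^2B)$. By the last display, we may replace $u$ and then $v$ by Gaussian vectors of covariance $\gamma I$ to obtain an upper bound. For $\|x\|^2\le4B$, (B.1) then gives
$$\mathbb Ee^{\langle x,\theta\rangle}\le(1-t^2\gamma^2\|x\|^2)^{-1/2}\le0.92^{-1/2}<1.05.$$
Here $D:=\|\theta\|^2=s^2t^2\asymp s^2(\log d)^2/B$. Both $B$ and $D$ are $O(d^{2/3}\log d)$, which is below $c_1\sqrt N=c_1d$ for large $d$. Theorem 3.1 now applies.

*Upper bound.* Put $k:=\lfloor B/(5\log d)\rfloor$, so that $1\le k\le s$. For each set of $k$ coordinates, take a $1/2$-net of the unit sphere supported on it. Let $\mathcal U$ consist of all products $uv^\top$ of such net points. Then $|\mathcal U|\le(5d)^{2k}\le e^B-1$.

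The $k$ largest entries of an $s$-sparse vector carry at least a fraction $k/s$ of its squared norm. So the condition of Lemma B.3(ii) holds with $\epsilon=k/(4s)$.

Every element of $\mathcal S_s-\mathcal S_s$ has rank at most two and is supported on a $2s\times2s$ submatrix. There are at most $d^{4s}$ such submatrices of $Z$. Each has operator norm above $2\sqrt{2s}+y$ with probability at most $e^{-y^2/2}$. We may therefore take $W^2=Cs\log d$. Lemma B.3(ii) gives
$$\mathcal R_B(\mathcal S_s)\lesssim\frac{s^2B}{k^2}+s\log d\lesssim\frac{s^2(\log d)^2}B,$$
where the last step uses $k\ge B/(10\log d)$ and $B\le5s\log d$. ∎
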